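# Instance-optimal individual sequence regret

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much regret an individual loss sequence, taken in its worst order, forces on an arbitrary online algorithm. For $N$ experts, let OPT be the least anytime regret that an algorithm tailored to the sequence can guarantee on all of its reorderings. We introduce the *contested variation* $C_T$ of a sequence and prove that $\mathrm{OPT}\ge\sqrt{C_T}/200-\ln N$ for every sequence. We then give a single efficient, parameter-free algorithm whose anytime regret on every sequence is $O((\ln N)^{5/4})\cdot(\mathrm{OPT}+\ln N)$, with no dependence on the horizon. Up to these terms, it achieves every order-invariant anytime regret bound that any algorithm can achieve. We show that the exponent $5/4$ is optimal. We also show that concave potential algorithms, including Regularized Follow the Leader with a fixed regularizer, miss OPT by a polynomial factor. The same example shows that they cannot attain the variation bound of Hazan and Kale, which answers a question of Gofer and Mansour.

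**Keywords** Regret minimization · Online learning · Regret lower bounds · Instance optimality · Anytime regret

## 1 Introduction

No positive lower bound on the regret of a fixed sequence can hold for all algorithms, because some algorithm has that sequence built in. Classical lower bounds therefore draw the sequence at random, and say little about the data a user actually holds. Gofer and Mansour (2016) obtained bounds for individual sequences by restricting the algorithm. They considered weights that are the gradient of a sufficiently curved concave potential, and lower bounded the *anytime regret*, the largest regret over all prefixes, in terms of the quadratic variation. This leaves open how much of that regret is due to the sequence, and how much to the restriction.

In this work we place no restriction on the algorithm. We even let it know all the loss vectors in advance, and hide only their order. For a sequence $\ell$ with reorderings $\pi\ell$, define
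$$\mathrm{OPT}(\ell)=\inf_A\ \max_\pi\ \max_t\ R_{A,t}(\pi\ell).$$
Anytime regret is essential here. An algorithm that knows the loss vectors knows the final best expert, so it can make its final regret zero. Every anytime regret bound that is symmetric in the rounds, such as a bound in terms of small losses, quadratic variation, or curvature, is at least OPT. We ask how large OPT is, and whether one algorithm can match it on all sequences.

Both answers depend on one quantity. Give each round a weight in $[0,1]$. Consider a leading expert under these weights, and a rival whose deficit is at most the square root of the quadratic variation between the two. The *contested variation* $C_T$ is the largest quadratic variation between such a pair. We give an algorithm $A^*$ such that every sequence with losses in $[0,1]$ satisfies
$$\frac{\sqrt{C_T}}{200}-\ln N\ \le\ \mathrm{OPT}\ \le\ \max_\pi\max_t R_{A^*,t}\ =\ O\big((\ln N)^{5/4}\big)\cdot\big(\sqrt{C_T}+\sqrt{\ln N}\big).$$

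Our main result follows: $A^*$ is instance-optimal up to a factor $O((\ln N)^{5/4})$ and an additive term polylogarithmic in $N$. Whenever $A^*$ has large regret on a sequence, every algorithm has nearly as large an anytime regret on some reordering of that same sequence. With any polylogarithmic additive term, we show that no algorithm achieves a factor below $(\ln N)^{5/4}/(\ln\ln N)^7$ for large $N$.

The lower bound on OPT presents a weighted sample of the rounds in random order. Sampling without replacement leaks information about the future, and we control the leak by a variance comparison.

The algorithm has three parts. It runs Randomized Weighted Majority (RWM), whose regret contains a variance term. For each pair of experts it learns a mixture that beats their average, which cancels the variance term. The cost of this learning grows with the movement of the RWM weights, and a trend-following correction recovers that cost.

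### 1.1 Related work

The closest earlier work is that of Gofer and Mansour (2016), from which we take the question and the notion of anytime regret. Guzmán et al. (2021) lower bound the best-case regret of Regularized Follow the Leader with time-varying regularizers. Both papers treat particular families of algorithms. Comparing with the best tailored algorithm on the worst permutation of an input is the *order-oblivious* instance optimality that Afshani et al. (2017) developed in computational geometry.

Other forms of per-sequence optimality have been studied in online learning. De Rooij et al. (2014) and Banerjee et al. (2024) compete with the smaller of the regret of Follow the Leader and a worst-case bound. Koolen et al. (2014) compete with a range of learning rates. In supervised learning with the absolute, hinge, or linear loss, Foster et al. (2017) show that no bound depending only on the features can beat the empirical Rademacher complexity, and they study when it is achievable. That benchmark takes the worst case over labels, so it does not reflect small losses or curvature.

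Second-order upper bounds appear in Cesa-Bianchi et al. (2007), Hazan and Kale (2010), Gaillard et al. (2014), and Freund et al. (2026), among others. Some of these give fast rates for stochastic data under a Bernstein condition (Koolen et al. 2016). We know of no earlier bound shown to be tight, even up to logarithmic factors, for every multiset of losses.

Our proofs draw on several known ideas:

- Abernethy et al. (2009) express minimax regret as a Jensen gap and derive $\sqrt T$ lower bounds from ties between minimizers.
- Lemma 1 is an empirical form of the Bernstein condition (Bartlett and Mendelson 2006).
- Lemma 2 combines Lindeberg's replacement method with the smoothing used by Chatterjee (2005).
- Lemma 3 is in the spirit of the minimax link between stochastic fast-rate conditions and mixability (Vovk 1998; van Erven et al. 2015).
- The pair learners use the Prod update of Cesa-Bianchi et al. (2007).
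- Lemma 5 uses a potential of the type of Azéma and Yor (1979), pathwise, as in Acciaio et al. (2013).

### 1.2 Outline

Section 2 sets up the model and defines the contested variation. Section 3 lower bounds the anytime regret of arbitrary algorithms. Section 4 gives the algorithm and the main result, and Sect. 5 shows that its exponent is optimal. Section 6 applies the results to familiar notions of variation and to concave potential algorithms. Section 7 discusses extensions and limits. One proof is deferred to the Appendix.

## 2 Preliminaries

### 2.1 Regret minimization

There are $N\ge2$ experts. In round $t$ an algorithm $A$ picks $\mathbf x_t$ in the simplex $\Delta_N$, as an arbitrary function of the past. It then sees $\mathbf l_t=(l_{1,t},\dots,l_{N,t})\in[0,1]^N$. With $L_{i,t}=\sum_{s\le t}l_{i,s}$, its regret at time $t$ is
$$R_{A,t}=\sum_{s\le t}\mathbf x_s\cdot\mathbf l_s-\min_iL_{i,t}.$$
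Its anytime regret is $\max_{0\le t\le T}R_{A,t}$, where $R_{A,0}=0$. A randomized algorithm is covered by passing to its expected weights.

For $\ell=(\mathbf l_1,\dots,\mathbf l_T)$, the benchmark $\mathrm{OPT}=\mathrm{OPT}(\ell)$ is defined as in the introduction. The algorithm in the infimum may depend on $\ell$ but not on $\pi$.

#### 2.1.1 Contested variation

For non-negative weights $\mathbf w\in\mathbb R^T$, let
$$L^{\mathbf w}_i=\sum_tw_tl_{i,t},\qquad f(\mathbf w)=\min_iL_i^{\mathbf w},\qquad Q^{\mathbf w}(i,j)=\sum_tw_t(l_{i,t}-l_{j,t})^2 .$$
The function $f$ is concave and positively homogeneous. Expert $i$ is a *$\mathbf w$-leader* if $L_i^{\mathbf w}=f(\mathbf w)$. The *contested variation* is
$$C_T=\max\Big\{Q^{\mathbf w}(i,j):\ \mathbf w\in[0,1]^T,\ i\text{ is a $\mathbf w$-leader},\ L^{\mathbf w}_j-L^{\mathbf w}_i\le\sqrt{Q^{\mathbf w}(i,j)}\Big\}.$$
The maximum exists by compactness. It is invariant under reordering and under duplicating experts, and it does not increase when rounds are deleted.

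**Lemma 1** *Let $r\ge\sqrt{C_T}$. For every $\mathbf w\in[0,1]^T$, every $\mathbf w$-leader $i$, and every $j$,*
$$Q^{\mathbf w}(i,j)\le r^2+r\,(L^{\mathbf w}_j-L^{\mathbf w}_i).$$

*Proof* Write $Q$ for the variation and $g$ for the deficit. If $Q>r^2+rg$, there is $r'>r$ with $Q>r'^2$ and $Q>r'g$. Multiply $\mathbf w$ by $r'^2/Q<1$. Then $i$ is still a leader, the variation is $r'^2$, and the deficit is below $r'$. Hence $C_T\ge r'^2$, a contradiction. $\square$

### 2.2 Randomized Weighted Majority

RWM with learning rate $\eta\le1$ uses the distribution $p_{i,t}\propto\exp(-\eta L_{i,t-1})$. Let $v_t$ be the variance of $l_{i,t}$ for $i\sim\mathbf p_t$, and let $V=\sum_tv_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\ln\sum_ip_{i,t}e^{-\eta l_{i,t}}\le-\eta\,\mathbf p_t\cdot\mathbf l_t+\eta^2v_t.$$
Summing over $t$ gives the standard bound
$$\sum_t\mathbf p_t\cdot\mathbf l_t-\min_iL_{i,T}\le\frac{\ln N}{\eta}+\eta V. \tag{1}$$

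### 2.3 Miscellaneous notation

We write $\lambda=1+\ln N$ and $x_+=\max\{x,0\}$. The unit vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-one vector. We will use the following consequence of Hölder's inequality:
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}. \tag{2}$$

## 3 Individual sequence anytime regret of arbitrary algorithms

We will present a random sample of the rounds. The best expert profits from fluctuations in the rounds already presented. An algorithm that knows the sequence profits from fluctuations in the rounds that remain. Early in the process the first kind has the larger variance, and the next lemma turns this into a comparison of losses.

**Lemma 2** *Let $\mathbf X,\mathbf X'$ be random vectors in $[0,5/2]^T$, each with independent coordinates. If $\mathbb EX_t=\mathbb EX'_t$ and $\mathrm{Var}(X_t)\ge2\,\mathrm{Var}(X_t')$ for all $t$, then $\mathbb Ef(\mathbf X')\ge\mathbb Ef(\mathbf X)-4\ln N$.*

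*Proof* Let $F(\mathbf y)=-4\ln\sum_i\exp(-L_i^{\mathbf y}/4)$, so that $f-4\ln N\le F\le f$. Fix all coordinates but $y_t$, and let $\psi(y_t)=F(\mathbf y)$. Then
$$-\psi''(y_t)=\tfrac14\min_{c}\sum_iq_i(l_{i,t}-c)^2,$$
where $\mathbf q$ is the distribution with $q_i\propto\exp(-L_i^{\mathbf y}/4)$.

As $y_t$ ranges over $[0,5/2]$, each $q_i$ changes by a factor of at most $e^{5/8}<2$. Hence $a\le-\psi''\le2a$ on this interval for some $a\ge0$. Expanding around the common mean $m$,
$$\mathbb E\psi(X_t')\ge\psi(m)-a\,\mathrm{Var}(X'_t)\ge\psi(m)-\tfrac a2\mathrm{Var}(X_t)\ge\mathbb E\psi(X_t).$$
Take the two vectors independent and replace one coordinate at a time. This gives $\mathbb EF(\mathbf X')\ge\mathbb EF(\mathbf X)$, and the claim follows. $\square$

**Theorem 1** *For every sequence $\ell$ there is a distribution on its reorderings under which every algorithm $A$ satisfies*
$$\mathbb E\max_tR_{A,t}\ge\frac{\sqrt{C_T}}{200}-\ln N .$$
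*This holds even if $A$ knows $\ell$ and is told the original index of each past loss vector. In particular, $\mathrm{OPT}\ge\sqrt{C_T}/200-\ln N$.*

*Proof* Let $r=\sqrt{C_T}$. We may assume $r\ge10$, since otherwise the bound is negative. Take weights attaining $C_T$ and divide them by 16. This gives $\mathbf w$, a $\mathbf w$-leader $i$, and an expert $j$ with
$$Q^{\mathbf w}(i,j)=r^2/16,\qquad L_j^{\mathbf w}-L_i^{\mathbf w}\le r/16 .$$
Give the rounds independent arrival times $\tau_t$, uniform on $[0,1/w_t]$, with $\tau_t=\infty$ if $w_t=0$. Present the rounds in order of arrival. We bound the regret on the prefix that arrives by time $1/4$.

Let $Y_t=4\cdot1[\tau_t\le1/4]$. Then $\mathbb EY_t=w_t$ and $\mathrm{Var}(Y_t)\ge3w_t$. The loss of the best expert on the prefix is $f(\mathbf Y)/4$.

For $u\le1/4$, let $\mathbf x(u)$ be the choice of $A$ after the rounds arriving before time $u$, and put
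$$\mu_t(u)=\frac{w_t\,1[\tau_t\ge u]}{1-uw_t}.$$
Define $\mathbf x^{-t}(u)$ like $\mathbf x(u)$, but with round $t$ withheld. It is independent of $\tau_t$ and equals $\mathbf x(u)$ when $\tau_t\ge u$. So the expected contribution of round $t$ to the loss of $A$ on the prefix is
$$\int_0^{1/4}w_t\,\mathbb E[\mathbf x^{-t}(u)\cdot\mathbf l_t]\,du=\int_0^{1/4}\mathbb E[\mu_t(u)\,\mathbf x(u)\cdot\mathbf l_t]\,du .$$
Summing over $t$, the expected loss of $A$ is at least $\int_0^{1/4}\mathbb Ef(\boldsymbol\mu(u))\,du$.

The coordinates $\mu_t(u)$ are independent, lie in $[0,4/3]$, and have mean $w_t$ and variance $uw_t^3/(1-uw_t)\le w_t/3$. The coordinates of $\mathbf X=(\mathbf w+\mathbf Y)/2$ lie in $[0,5/2]$ and have mean $w_t$ and variance at least $3w_t/4$. By Lemma 2 and concavity,
$$\mathbb Ef(\boldsymbol\mu(u))\ge\tfrac12f(\mathbf w)+\tfrac12\mathbb Ef(\mathbf Y)-4\ln N .$$
The expected regret on the prefix is therefore at least
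$$\tfrac18\big(f(\mathbf w)-\mathbb Ef(\mathbf Y)\big)-\ln N. \tag{3}$$

Let $S=\sum_t(Y_t-w_t)(l_{i,t}-l_{j,t})$. Since $f(\mathbf w)=\mathbb EL_i^{\mathbf Y}$,
$$f(\mathbf w)-\mathbb Ef(\mathbf Y)\ge\mathbb E(L_i^{\mathbf Y}-L_j^{\mathbf Y})_+\ge\mathbb ES_+-r/16 .$$
The summands of $S$ are independent, centered, and bounded by 4, and $\sigma^2=\mathbb ES^2\ge3r^2/16\ge16$. Thus $\mathbb ES^4\le3\sigma^4+16\sigma^2\le4\sigma^4$. By (2),
$$\mathbb ES_+=\tfrac12\mathbb E|S|\ge\sigma/4\ge\sqrt3\,r/16.$$
Hence (3) is at least $(\sqrt3-1)r/128-\ln N\ge r/200-\ln N$. $\square$

## 4 An instance-optimal algorithm

Assume for now that we are given a number
$$r\ge\max\{\sqrt{C_T},\,6\sqrt\lambda\}.$$
We run RWM in the background with a rate $\eta\le1/4$. For each ordered pair of experts $e=(j,k)$, including $j=k$, define
$$P_t^e=p_{j,t}\,p_{k,t},\qquad \bar P^e_t=\max_{s\le t}P^e_s,\qquad m_t^e=\tfrac12(l_{j,t}+l_{k,t}).$$
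The quantity $M=\sum_e\bar P_T^e$ measures how far the RWM weights move.

We construct two modifications of $\mathbf p_t$. The first gains in proportion to $V$ and pays in proportion to $M$. The second gains in proportion to $M$ and pays in proportion to $V$. A suitable mixture removes both terms.

### 4.1 Improving on a pair of experts

If two experts differ by much more than the contested variation allows, some mixture must beat their average. The next lemma finds such a mixture whose members also have small variation around that average, which makes it cheap to learn.

**Lemma 3** *Fix $e=(j,k)$ and $\mathbf a\in[0,1]^T$, and let $d_{i,t}=m_t^e-l_{i,t}$. There is $\mathbf u\in\Delta_N$ such that $D=\sum_ta_t\,\mathbf u\cdot\mathbf d_t$ satisfies*
$$D\ge0,\qquad D\ge\frac{Q^{\mathbf a}(j,k)}{4r}-2r,\qquad\sum_iu_i\sum_ta_td_{i,t}^2\le2r^2+3D .$$

*Proof* Consider the bilinear game with payoff $\sum_ta_tb_t\,\mathbf u\cdot\mathbf d_t$, where $\mathbf u\in\Delta_N$ maximizes and $\mathbf b\in[1/2,1]^T$ minimizes. Let $(\mathbf u,\mathbf b)$ be a saddle point with value $\phi$, and put $w_t=a_tb_t$.

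Since $\mathbf u$ is a best response, it is supported on $\mathbf w$-leaders, and
$$\phi=\tfrac12(L_j^{\mathbf w}+L_k^{\mathbf w})-f(\mathbf w)\ge0.$$
Let $D_\pm=\sum_ta_t(\pm\mathbf u\cdot\mathbf d_t)_+$. Since $\mathbf b$ is a best response, $\phi=D_+/2-D_-$. It follows that
$$D=D_+-D_-\ge2\phi\ge0,\qquad D_++D_-\le3D.$$

Fix a $\mathbf w$-leader $i_0$. By $\mathbf a\le2\mathbf w$ and Lemma 1,
$$Q^{\mathbf a}(j,k)\le4Q^{\mathbf w}(i_0,j)+4Q^{\mathbf w}(i_0,k)\le8r^2+8r\phi\le8r^2+4rD .$$
This proves the second claim.

For the third, we have $|\mathbf u\cdot\mathbf d_t|\le1$, and a variance is at most the second moment about any point. Therefore
$$\sum_iu_id_{i,t}^2\le|\mathbf u\cdot\mathbf d_t|+\sum_iu_i(l_{i,t}-l_{i_0,t})^2 .$$
Multiply by $a_t$ and sum over $t$. The first term contributes $D_++D_-\le3D$. The second contributes at most $2\sum_iu_iQ^{\mathbf w}(i_0,i)\le2r^2$, by Lemma 1 applied to two leaders. $\square$

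Each pair $e$ has its own learner. Let $c_t^e=2^{\lceil\log_2\bar P^e_t\rceil}$, and call a maximal run of rounds with the same $c^e_t$ a *stage*. At the start of a stage the learner sets $\omega_i=1$ for all $i$. In round $t$ it plays the distribution $\mathbf y_t^e$ proportional to $\boldsymbol\omega$, and then updates
$$\omega_i\leftarrow\omega_i\Big(1+\gamma\,\frac{P_t^e}{c_t^e}\,(m_t^e-l_{i,t})\Big),\qquad\text{where }\gamma=\frac{\sqrt\lambda}{r}\le\frac16 .$$
The first modification of $\mathbf p_t$ is $\mathbf y_t=\sum_eP_t^e\,\mathbf y_t^e\in\Delta_N$.

**Lemma 4** *It holds that $\displaystyle\sum_t(\mathbf p_t-\mathbf y_t)\cdot\mathbf l_t\ge\frac{V}{4r}-16r\sqrt\lambda\,M$.*

*Proof* Fix $e=(j,k)$ and a stage with value $c$. Let $a_t=P^e_t/c$ in that stage and $a_t=0$ elsewhere. Lemma 3 holds for all weights, so it applies to $\mathbf a$ even though $\mathbf a$ depends on the losses.

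In round $t$, the sum $\sum_i\omega_i$ is multiplied by $1+\gamma a_t\,\mathbf y_t^e\cdot\mathbf d_t$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, every expert $i$ satisfies
$$\sum_ta_t\,\mathbf y_t^e\cdot\mathbf d_t\ge\sum_ta_td_{i,t}-\gamma\sum_ta_td_{i,t}^2-\frac{\ln N}\gamma .$$
Average over $i\sim\mathbf u$, with $\mathbf u$ from Lemma 3. The right-hand side becomes at least
$$D-\gamma(2r^2+3D)-\frac\lambda\gamma\ \ge\ \frac D2-3r\sqrt\lambda\ \ge\ \frac{Q^{\mathbf a}(j,k)}{8r}-4r\sqrt\lambda .$$
Now multiply by $c$ and sum over the stages. Their values sum to at most $4\bar P_T^e$, so
$$\sum_tP_t^e\,(m_t^e-\mathbf y_t^e\cdot\mathbf l_t)\ge\frac1{8r}\sum_tP^e_t(l_{j,t}-l_{k,t})^2-16r\sqrt\lambda\,\bar P^e_T .$$
Finally, sum over $e$, using $\sum_eP^e_tm_t^e=\mathbf p_t\cdot\mathbf l_t$ and $\sum_eP_t^e(l_{j,t}-l_{k,t})^2=2v_t$. $\square$

### 4.2 Profiting from the movement of the weights

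The second modification takes weight away from pairs that are far below their past peak. Let $s_t^e=1-P_t^e/\bar P_t^e\in[0,1]$ and $\bar s_t=\sum_eP_t^es_t^e$. Define
$$\mathbf z_t=\sum_{e=(j,k)}P_t^e\,(1+\bar s_t-s_t^e)\,\frac{\mathbf e_j+\mathbf e_k}2 .$$
The coefficients are non-negative and sum to one, so $\mathbf z_t\in\Delta_N$.

**Lemma 5** *For every loss sequence, $\displaystyle\sum_t(\mathbf p_t-\mathbf z_t)\cdot\mathbf l_t\ge\frac{M-2}{4\eta}-2\eta V$.*

*Proof* Let $F_t^e=(\bar P_t^e-P_t^e)^2/(2\bar P_t^e)$. Fix $t$ and write $\delta^e=P_t^e-P^e_{t+1}$. Either $\bar P^e_{t+1}=\bar P_t^e$ or $F^e_{t+1}=0$. In both cases,
$$F^e_{t+1}\le\frac{(\bar P_t^e-P^e_{t+1})^2}{2\bar P^e_t}\le F_t^e+s_t^e\delta^e+\frac{(\delta^e)^2}{2P_t^e}. \tag{4}$$

Let $X^e=2\eta(m_t^e-\mathbf p_t\cdot\mathbf l_t)$, and take expectations over $e\sim P_t$. Then $|X|\le1/2$, $\mathbb EX=0$, and $\mathbb EX^2=2\eta^2v_t$. The RWM update reads
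$$P_{t+1}^e=P_t^e\exp(-X^e)/Z,\qquad 1\le Z=\mathbb E\exp(-X)\le1+\mathbb EX^2 .$$
Hence $\delta^e\le P_t^e(X^e+\ln Z)$, and so
$$\sum_es_t^e\delta^e\le\mathbb E[s_tX]+\mathbb EX^2=2\eta\,(\mathbf p_t-\mathbf z_t)\cdot\mathbf l_t+\mathbb EX^2 .$$
In addition,
$$\sum_e\frac{(\delta^e)^2}{P_t^e}=\frac{\mathrm{Var}(\exp(-X))}{Z^2}\le\mathbb E(\exp(-X)-1)^2\le2\,\mathbb EX^2 .$$
Summing (4) over $e$ and $t$, with $F_1^e=0$, gives
$$\sum_eF^e_{T+1}\le2\eta\sum_t(\mathbf p_t-\mathbf z_t)\cdot\mathbf l_t+4\eta^2V .$$
Since $F^e_{T+1}\ge\bar P^e_{T+1}/2-P^e_{T+1}$, the left-hand side is at least $M/2-1$. $\square$

### 4.3 The main result

Algorithm $A(r)$ sets
$$\eta=\frac1{40\,r\lambda^{1/4}},\qquad\alpha=12\eta r\le\frac12,\qquad\mathbf x_t=\alpha\,\mathbf y_t+(1-\alpha)\,\mathbf z_t .$$
By (1) and Lemmas 4 and 5,
$$R_{A(r),T}\le\frac{\ln N+1/2}{\eta}+\Big(3\eta-\frac\alpha{4r}\Big)V+\Big(16\alpha r\sqrt\lambda-\frac1{8\eta}\Big)M .$$
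The coefficient of $V$ is zero. The coefficient of $M$ is $(192/1600-1/8)/\eta<0$. Thus
$$R_{A(r),T}\le40\,r\lambda^{5/4}\qquad\text{whenever }r\ge\max\{\sqrt{C_T},6\sqrt\lambda\}. \tag{5}$$

Algorithm $A^*$ works in epochs, starting with $r=6\sqrt\lambda$. In each epoch it runs a fresh copy of $A(r)$. Once the regret measured on the current epoch alone exceeds $40r\lambda^{5/4}$, it doubles $r$ and starts a new epoch. It uses $O(N^3)$ arithmetic operations per round and never computes $C_T$.

**Theorem 2** *On every sequence, $\max_tR_{A^*,t}\le164\,\lambda^{5/4}\max\{\sqrt{C_T},3\sqrt\lambda\}$.*

*Proof* Every interval of rounds has contested variation at most $C_T$. By (5), an epoch with $r\ge\sqrt{C_T}$ never ends. So $r$ never exceeds $\max\{2\sqrt{C_T},6\sqrt\lambda\}$.

One round raises the regret by at most 1, so the regret within an epoch is always at most $41r\lambda^{5/4}$. The regret on a prefix is at most the sum of the regrets on its epochs. The values of $r$ sum to at most twice the last one, and the bound follows. $\square$

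Theorems 1 and 2 together give our main result.

**Theorem 3** *There is an absolute constant $K$ such that for all $N\ge2$, all $T$, and every loss sequence $\ell$,*
$$\max_tR_{A^*,t}(\ell)\le K(\ln N)^{5/4}\big(\mathrm{OPT}(\ell)+\ln N\big).$$

**Corollary 1** *Let $\mathcal S$ be a class of sequences closed under reordering, and let $B:\mathcal S\to\mathbb R$ be invariant under reordering. If some algorithm has anytime regret at most $B$ on $\mathcal S$, then $A^*$ has anytime regret at most $K(\ln N)^{5/4}(B+\ln N)$ on $\mathcal S$.*

*Proof* The hypothesis gives $\mathrm{OPT}\le B$ on $\mathcal S$. $\square$

## 5 The optimal competitive ratio

In (5), a factor $\lambda$ comes from RWM and a factor $\lambda^{1/4}$ comes from learning the improving mixtures. We now show that their product is necessary.

**Theorem 4** *For every integer $c\ge1$, all sufficiently large $N$, and every algorithm $A$, there is a sequence on which*
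$$R_{A,T}\ge\frac{(\ln N)^{5/4}}{(\ln\ln N)^7}\,\mathrm{OPT}+(\ln N)^c .$$

The sequence has $k$ phases. In each phase, two groups of experts perform a random walk against each other, and the losing group is eliminated. Further experts interpolate between the groups and carry a small noise term. A hidden mixture of the noise terms equals a positive constant in every round. An algorithm that knows the loss vectors can use this mixture, and so faces strongly concave gains. An algorithm that does not know them sees only noise.

In this section and the Appendix, implicit constants may depend on $c$.

### 5.1 The construction

Let $k$ be a large power of two, and set
$$n=k^{4c},\quad T=k^2n,\quad\Lambda=\lceil\sqrt{4n\ln T}\,\rceil,\quad\kappa=\frac1{k^{1/4}\Lambda},\quad\nu=2\log_2T+1 .$$
Split the rounds into phases $I_1,\dots,I_k$, and split each phase into $k$ blocks of $n$ rounds. Draw independent uniform signs $\epsilon_t,\zeta_t$ for all $t$. Let $\sigma_s$ be the sign of $\sum_{t\in I_s}\zeta_t$, with $\sigma_s=1$ if the sum is zero.

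Let $\mathbf h_1,\dots,\mathbf h_n$ be the rows of an $n\times n$ Hadamard matrix. The $\rho$-th *coefficient* of a block is the inner product of $\mathbf h_\rho$ with the block's signs $\epsilon_t$. Call an outcome *good* if all $T$ coefficients lie in $[-\Lambda,\Lambda]$. By Hoeffding's inequality, this fails with probability at most $2/T$.

A *label* is a tuple $b=(\rho,z_1,\dots,z_k)$ with $1\le\rho\le n$ and integers $|z_i|\le\Lambda$. It guesses the $\rho$-th coefficient of each block in a phase. Suppose $t$ is the $\tau$-th round of the $i$-th block of its phase. If the guesses $z_1,\dots,z_{i-1}$ are all correct in that phase, put
$$Z_t(b)=z_i\,h_\rho(\tau)\,\epsilon_t.$$
Otherwise put $Z_t(b)=0$. In both cases $\kappa|Z_t(b)|\le k^{-1/4}\le1$.

On a good outcome, each phase has $n$ fully correct labels, one for each $\rho$. Hadamard inversion gives
$$\frac1n\sum_{b\text{ correct}}Z_t(b)=\epsilon_t^2=1\qquad\text{in every round of the phase.} \tag{6}$$

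An expert consists of a vector $\boldsymbol\theta\in[-1,1]^k$ and a label $b_s$ for each $s$ with $|\theta_s|<1$. We require that the coordinates be multiples of $T^{-2}$, and that at most $\nu$ of them satisfy $|\theta_s|<1$. The expert's *gain* in round $t\in I_s$ is
$$g_t=a_s\big(9+\theta_s\zeta_t+\kappa(1-\theta_s^2)Z_t(b_s)\big),\qquad a_s=\prod_{s'<s}\frac{1+\sigma_{s'}\theta_{s'}}2 . \tag{7}$$
The term involving $b_s$ is zero when $|\theta_s|=1$. The expert's loss is $1-g_t/11\in[0,1]$.

The number $N(k)$ of experts satisfies
$$2^k\le N(k)\le2^k\big(1+2kT^2n(2\Lambda+1)^k\big)^\nu,\qquad\text{so}\quad\ln N(k)=O(k\ln^2k).$$

**Lemma 6** *On every good outcome, $\sqrt{C_T}=O(\nu/\kappa)=O(k^{1/4}\sqrt n\,\ln^{3/2}k)$.*

The proof is in the Appendix.

### 5.2 Proof of Theorem 4

Take the largest power of two $k$ with $N(k)\le N$, and duplicate experts to reach $N$. Then $\ln N=O(k\ln^2k)$ and $\ln k=O(\ln\ln N)$.

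We first lower bound the regret of $A$. In round $t\in I_s$, both $a_s$ and the correctness of earlier guesses are determined by the past. So every expert has conditional expected gain $9a_s\le9$, and $A$ has expected total gain at most $9T$.

The expert $\boldsymbol\theta=\boldsymbol\sigma$ gains $9T+\sum_s|\sum_{t\in I_s}\zeta_t|$. By (2), $\mathbb ER_{A,T}\ge k\sqrt{kn/3}/11$. Regret never exceeds $T$, so the outcomes that are not good contribute at most 2 to this expectation. We may therefore fix a good outcome with
$$R_{A,T}=\Omega(k^{3/2}\sqrt n).$$

We next upper bound OPT on this outcome. Within a phase, $Z_t(b)$ is determined by $\rho$ and by the position and value of the first wrong guess, if there is one. Also, an expert gains nothing after the first phase with $\theta_s=-\sigma_s$. An expert's losses are thus determined by that phase, if there is one, and by at most $\nu$ choices among $T^{O(1)}$ possibilities each. So the experts have only $N_0=T^{O(\nu)}$ distinct loss sequences, and $\ln N_0=O(\ln^2k)$.

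A tailored algorithm can run $A^*$ on one representative of each. By Theorem 2 and Lemma 6,
$$\mathrm{OPT}=O(k^{1/4}\sqrt n\,\ln^4k).$$

Finally, $(\ln N)^c=o(\sqrt n)$, so
$$R_{A,T}-(\ln N)^c\ \ge\ \Omega\Big(\frac{k^{5/4}}{\ln^4k}\Big)\mathrm{OPT}\ \ge\ \Omega\Big(\frac{(\ln N)^{5/4}}{(\ln\ln N)^{13/2}}\Big)\mathrm{OPT}.$$
This proves the theorem for large $N$. $\square$

## 6 Application to specific bounds and algorithms

### 6.1 Other notions of variation

Let $q_T=\sum_t(\max_il_{i,t}-\min_il_{i,t})^2$ be the relative quadratic variation. Let $L_T^*=\min_iL_{i,T}$ and $\mathrm{Var}^\infty_T=\max_i\sum_t(l_{i,t}-L_{i,T}/T)^2$.

**Lemma 7** *The contested variation has the following properties.*

*(i) $\sqrt{C_T}\le\min\{\sqrt{q_T},\ 1+\sqrt{2L^*_T},\ 1+4\sqrt{\mathrm{Var}_T^\infty}\}$.*

*(ii) If $N=2$, then $C_T\ge q_T-|L_{1,T}-L_{2,T}|$.*

*(iii) Let $\beta>0$. Suppose that for all $i,j$ there is $\mathbf u\in\Delta_N$ with*
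$$\mathbf u\cdot\mathbf l_t\le\tfrac12(l_{i,t}+l_{j,t})-\beta(l_{i,t}-l_{j,t})^2+1/T\quad\text{for all }t.$$
*Then $\sqrt{C_T}\le1/(2\beta)+1/\sqrt\beta$.*

*Proof* Let $(\mathbf w,i,j)$ attain $C_T=r^2$. In (i) and (iii) we may assume $r>0$.

(i) The first bound is immediate. The second follows from $r^2\le L_i^{\mathbf w}+L_j^{\mathbf w}\le2L_T^*+r$.

For the third, write $l_{j,t}-l_{i,t}=\mu+\xi_t$, where $\mu$ is the unweighted mean. Then $\|\boldsymbol\xi\|_2\le2\sqrt{\mathrm{Var}^\infty_T}$. Let $W=\sum_tw_t\ge r^2$. The deficit of $j$ is at most $r$, so $W|\mu|\le r+\sqrt W\|\boldsymbol\xi\|_2$. Therefore $r\le\sqrt W|\mu|+\|\boldsymbol\xi\|_2\le1+2\|\boldsymbol\xi\|_2$.

(ii) Start from unit weights, and lower the weights of rounds favoring the leader until the two experts tie. Since $x^2\le|x|$ on $[-1,1]$, the variation drops by at most $|L_{1,T}-L_{2,T}|$.

(iii) We have $L_i^{\mathbf w}\le\sum_tw_t\,\mathbf u\cdot\mathbf l_t\le L_i^{\mathbf w}+r/2-\beta r^2+1$. Solving for $r$ gives the claim. $\square$

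Part (ii) and Theorem 1 carry the $\Omega(\sqrt{q_T})$ bound of Gofer and Mansour over to all two-expert algorithms, up to reordering and an additive constant, whenever the final gap is at most $q_T/2$.

Part (iii) shows that $C_T$ can be far smaller than the quantities in (i). Let the experts predict the constants $0,1/T,\dots,1$ under squared loss, with outcomes in $[0,1]$. A grid point nearest to the midpoint of two experts satisfies (iii) with $\beta=1/16$, so $\sqrt{C_T}\le12$. On alternating binary outcomes, $q_T$, $L_T^*$, and $\mathrm{Var}_T^\infty$ are all linear in $T$. Algorithm $A^*$ has polylogarithmic regret here without being told the loss function.

### 6.2 Concave potential algorithms

A concave potential algorithm plays $\mathbf x_{t+1}=\nabla\Phi(\mathbf L_t)$, where $\mathbf L_t$ is the vector of cumulative losses and $\Phi:\mathbb R^N\to\mathbb R$ is concave with gradient in $\Delta_N$. This class contains Regularized Follow the Leader with any fixed continuous, strongly convex regularizer (Gofer and Mansour 2016, Theorem 3). Such algorithms are far from instance-optimal, even if $\Phi$ is tailored to the sequence.

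**Theorem 5** *For every even $N\ge8$ there is a sequence with $\mathrm{OPT}=O(\sqrt N(\ln N)^{5/4})$ such that every concave potential algorithm has anytime regret at least $N/16$ on some reordering.*

*Proof* For each $j$, take $N$ copies of $(\mathbf 1-\mathbf e_j)/2$, called *up-steps* of $j$, and $N$ copies of $(\mathbf 1+\mathbf e_j)/2$, called *down-steps*. Any two experts have quadratic variation $N$ between them. So $C_T\le N$, and Theorem 2 bounds OPT.

Since $\nabla\Phi\in\Delta_N$, we have $\Phi(\mathbf L+x\mathbf 1)=\Phi(\mathbf L)+x$, so $\nabla\Phi$ is invariant under uniform translation. Let $\phi_j(z)$ be the $j$-th coordinate of $\nabla\Phi(-z\mathbf e_j/2)$. It is non-decreasing in $z$ by concavity. Put $h=N/2$.

If $\phi_j(h)\le1/2$ for some $j$, then starting with $h$ up-steps of $j$ gives regret at least $h/4=N/8$.

Otherwise, choose $N/2$ experts with $\phi_j(0)\le1/4$. For each there is an integer $0\le z_j<h$ with $\phi_j(z_j+1)-\phi_j(z_j)\ge1/(4h)$. For each of these experts in turn, present $z_j$ up-steps, then $h$ up-down pairs, then $z_j$ down-steps.

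Measure losses relative to $1/2$ per round. An up-step from level $z$ and a down-step back to it together cost the algorithm $(\phi_j(z+1)-\phi_j(z))/2\ge0$. Each excursion therefore costs the algorithm at least $1/8$, and costs every expert zero. After $N/2$ excursions the regret is at least $N/16$. $\square$

Hazan and Kale (2010) achieve regret $O(\sqrt{\mathrm{Var}^{\max}_T\ln N}+\ln N)$, where $\mathrm{Var}_T^{\max}\le\mathrm{Var}_T^\infty$. Gofer and Mansour (2016, Sect. 7.1) asked whether a concave potential algorithm can do the same. In Theorem 5, every prefix of every reordering has $\mathrm{Var}^\infty\le N/2$. This gives a negative answer.

**Corollary 2** *Concave potential algorithms cannot guarantee regret $O(\sqrt{V'\ln N}+\ln N)$ on all sequences with $\mathrm{Var}^{\infty}_T\le V'$, even if $\Phi$ depends on $N$ and $V'$. The same holds with $\mathrm{Var}_T^{\max}$ in place of $\mathrm{Var}^\infty_T$.*

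## 7 Extensions and applications

The dependence on $N$ is mild enough to allow discretization. Consider online linear optimization over a compact convex set $\mathcal K\subset\mathbb R^d$, where each loss $\mathbf u\mapsto\mathbf u\cdot\mathbf l_t$ has range at most 1 on $\mathcal K$. Define $\mathrm{OPT}_{\mathcal K}$ as before, with actions and comparators in $\mathcal K$.

**Corollary 3** *For every $\mathcal K$ and $T\ge2$, one algorithm has anytime regret $O((d\ln T)^{5/4})\cdot(\mathrm{OPT}_{\mathcal K}+d\ln T)$ on every such sequence of length $T$.*

*Proof* In the norm with unit ball $\mathcal K-\mathcal K$, a volume argument gives a $1/T$-net of $\mathcal K$ with $N\le(2T+1)^d$ points. Treat each net point $\mathbf u_i$ as an expert with loss $\mathbf u_i\cdot\mathbf l_t-\min_{\mathbf u\in\mathcal K}\mathbf u\cdot\mathbf l_t$.

Rounding the actions of any algorithm to the net costs at most 1 in total. Theorem 1 therefore gives $\sqrt{C_T}\le200(\mathrm{OPT}_{\mathcal K}+1+\ln N)$.

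Run $A^*$ on the net and play the corresponding convex combination. Rounding the comparator also costs at most 1, so Theorem 2 completes the proof. $\square$

### 7.1 The scope of our results

The benchmark OPT ignores the order of the rounds. Bounds that exploit a favorable order, such as path-length bounds, can be smaller than OPT on a given sequence. Corollary 1 covers them only through their worst value over reorderings.

Theorems 3 and 4 determine the competitive ratio up to a factor $O((\ln\ln N)^7)$ when the additive term is $(\ln N)^c$ for a fixed $c\ge3$. We have not optimized the additive term $O((\ln N)^{9/4})$ in Theorem 3. We do not know the best ratio when an additive term polynomial in $N$ is allowed. We also do not claim that Corollary 3 is tight or computationally efficient.

Full information is essential. If one expert is best in every round, then $\mathrm{OPT}=0$. Gerchinovitz and Lattimore (2016) show that this property does not improve the worst-case regret under bandit feedback.

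## Appendix: Missing proof

*Proof of Lemma 6* Fix a good outcome. Replacing $\zeta_t$ by $\sigma_s\zeta_t$ and $\theta_s$ by $\sigma_s\theta_s$ in each phase, we may assume that $\sigma_s=1$ for all $s$.

Take weights and experts $i,j$ attaining $C_T=r^2$, and round the weights down to multiples of $1/T$. Call the result $\mathbf w$. Rounding changes every weighted loss and every weighted variation by at most 1.

Write $\|\mathbf x\|^2=\sum_tw_tx_t^2$. For an expert $e$, let $\mathbf g^e$ be its gain sequence and $G_e=\sum_tw_tg^e_t$. Let $G^*=\max_eG_e$. Then
$$G^*-G_i=O(1),\qquad G^*-G_j=O(r+1),\qquad\|\mathbf g^i-\mathbf g^j\|^2\ge r^2-1. \tag{8}$$
We will show that all nearly optimal experts are close to one reference sequence.

*Step 1: the best labels.* Define
$$W_s=\sum_{t\in I_s}w_t,\quad\bar W_s=\sum_{s'\ge s}W_{s'},\quad S_s=\sum_{t\in I_s}w_t\zeta_t,\quad B_s=\kappa\max_b\sum_{t\in I_s}w_tZ_t(b).$$
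Then $|S_s|\le W_s$ and $B_s\le W_s$. By (6), $B_s\ge\kappa W_s$. For any $\boldsymbol\theta\in[-1,1]^k$, with $a_s$ as in (7), let
$$\Psi(\boldsymbol\theta)=\sum_sa_s\big(9W_s+S_s\theta_s+B_s(1-\theta_s^2)\big).$$
An expert with vector $\boldsymbol\theta$ has weighted gain at most $\Psi(\boldsymbol\theta)$, with equality for the best labels.

*Step 2: maximizing $\Psi$.* Set $U_{k+1}=0$, and define backwards
$$\psi_s(x)=9W_s+S_sx+B_s(1-x^2)+\tfrac{1+x}2\,U_{s+1},\qquad U_s=\max_{|x|\le1}\psi_s(x).$$
Taking $x=1$ shows inductively that $U_s\ge8\bar W_s$. Telescoping gives
$$U_1-\Psi(\boldsymbol\theta)=\sum_sa_s\big(U_s-\psi_s(\theta_s)\big). \tag{9}$$

Call phase $s$ *heavy* if $W_s>\bar W_{s+1}$. In a heavy phase, let $\theta_s^*$ maximize $\psi_s$. By strong concavity,
$$U_s-\psi_s(x)\ge B_s(x-\theta_s^*)^2\ge\tfrac\kappa2\bar W_s(x-\theta_s^*)^2.$$
In any other phase, $\psi_s'\ge-3W_s+4\bar W_{s+1}\ge\bar W_s/2$ on $[-1,1]$. There we take $\theta_s^*=1$, and obtain
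$$U_s-\psi_s(x)\ge\tfrac12\bar W_s(1-x)\ge\tfrac14\bar W_s(x-\theta_s^*)^2.$$

A heavy phase has $\bar W_s>2\bar W_{s+1}$ and $1/T\le\bar W_s\le T$. Hence there are at most $\nu$ heavy phases, and $\boldsymbol\theta^*$ has at most $\nu$ coordinates different from 1.

Rounding $\boldsymbol\theta^*$ to multiples of $T^{-2}$ thus gives the vector of an expert. The partial derivatives of $\Psi$ are $O(T)$, so this rounding changes $\Psi$ by $O(1)$. It follows that $G^*\ge U_1-O(1)$. By (9), every expert $e$ with vector $\boldsymbol\theta$ satisfies
$$\frac\kappa4\sum_sa_s\bar W_s(\theta_s-\theta_s^*)^2\le G^*-G_e+O(1). \tag{10}$$

*Step 3: distances.* Let $\bar{\mathbf g}(\boldsymbol\theta)$ be the sequence (7) with the term involving $Z_t$ removed. An expert has this term in at most $\nu$ phases, so
$$\|\mathbf g^e-\bar{\mathbf g}(\boldsymbol\theta)\|^2\le\nu\cdot kn\cdot k^{-1/2}\le\nu/\kappa^2. \tag{11}$$

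Let $\boldsymbol\theta^{(s)}$ agree with $\boldsymbol\theta$ in the first $s$ coordinates and with $\boldsymbol\theta^*$ in the rest. The difference $\bar{\mathbf g}(\boldsymbol\theta^{(s)})-\bar{\mathbf g}(\boldsymbol\theta^{(s-1)})$ vanishes before phase $s$. From phase $s$ on, its entries are at most $5a_s|\theta_s-\theta_s^*|$ in absolute value, where $a_s$ is computed from $\boldsymbol\theta$.

At most $2\nu+1$ of these differences are non-zero. Indeed, $\theta_s^*\ne1$ in at most $\nu$ phases, $|\theta_s|<1$ in at most $\nu$ phases, and $a_s=0$ after the first phase with $\theta_s=-1$. By the Cauchy–Schwarz inequality, $a_s^2\le a_s$, and (10),
$$\|\bar{\mathbf g}(\boldsymbol\theta)-\bar{\mathbf g}(\boldsymbol\theta^*)\|^2\le25(2\nu+1)\sum_sa_s\bar W_s(\theta_s-\theta_s^*)^2=O\Big(\frac\nu\kappa\Big)(G^*-G_e+1). \tag{12}$$

Apply (11) and (12) to $e=i$ and $e=j$. With (8) and the triangle inequality,
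$$r^2=O\Big(\frac{\nu}{\kappa^2}+\frac{\nu(r+1)}{\kappa}\Big).$$
Hence $r=O(\nu/\kappa)$. $\square$
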